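# Optimal Link Detection in Evolutionary Networks with Discrete and Drifting Observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given time-stamped documents, we ask how many are needed to recover exactly the network that connects $m$ entities at a chosen time. The observations follow a latent Gaussian copula whose correlations are $\beta$-smooth in time. The margins may be discrete, and they may drift with any Hölder exponent $\alpha\in(0,1]$. For well-conditioned models with link strength $\kappa$, degree $d$ and precision matrix $\ell_1$ norm $R$, we prove that the minimax number of documents is

$$
n^*\asymp \kappa^{-2}(D/\kappa)^{1/\beta}\log m+(D/\kappa)^{1/(2\alpha)},\qquad D=\min\{d,R^2,\kappa^{-2}\}.
$$

The upper and lower bounds agree up to constants. The upper bound is attained in polynomial time and needs no incoherence condition. For twice differentiable correlations and fixed margins, order $\sqrt d\,\kappa^{-5/2}\log m$ documents suffice, where the guarantee of Yang et al. (2019) needs order $(d^6+\kappa^{-6})\log^3m$.

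**Keywords:** time-varying networks, nonparanormal graphical models, minimax sample complexity

## 1 Introduction

Two things change as a corpus evolves: how often each entity is mentioned, and how entities depend on one another. For example, mentions of a gene may rise and fall quickly while its connection to a disease changes slowly. To summarize the corpus by a series of networks, we must separate these two kinds of change using counts alone.

**Related work.** Kernel methods for time-varying Gaussian graphs were developed in [21, 8]. Yang et al. [19] combine them with the nonparanormal transformation [9] in their framework SetEvolve. Their main theorem asserts link recovery under the assumptions of [8] when $n>C(d^2\log m)^3$. The link strength is implicit in that statement. The proof works at accuracy $n^{-1/6}\log n\sqrt{\log m}$, so links of strength $\kappa$ also require $n\gtrsim\kappa^{-6}\log^3m$.

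The closest stronger result is that of Lu, Kolar and Liu [10], for continuous margins that do not change in time. Their kernel Kendall's tau estimator, followed by a CLIME-type program, has entrywise error of order $R^2(h^2+\sqrt{\log m/(nh)})$ at bandwidth $h$, ignoring logarithms of $n$. Xu, Chen and Wu [18] give a bound of this form, with an additional moment term, for covariances of dependent observations. Thresholding such an estimate recovers the graph from order $R^5\kappa^{-5/2}\log m$ observations.

For static models, factors of $R$ can be avoided with Gaussian data [13] and, in $\ell_2$ error bounds, with continuous copulas [20]. Static discrete data are treated in [2, 4]. In one dimension, Wang, Brown, Cai and Levine [17] showed that an $\alpha$-Hölder mean adds an error $n^{-2\alpha}$ to variance estimation. We borrow their use of differences and of moment matching.

**Present work.** We determine the sample complexity jointly in $m,d,R,\kappa$, for all $\alpha\in(0,1]$ and $\beta>0$. In the setting of [10], our result replaces $R^5$ by $\min\{\sqrt d,R,1/\kappa\}$. There are two challenges.

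The first is that discrete margins may drift too fast to be estimated accurately. We construct a correlation estimate from short blocks of documents. The drift affects its bias only at second order, and its sparse bilinear forms concentrate like those of a Gaussian sample covariance.

The second is to invert this estimate without losing a power of $d$ or a logarithm. We use a thresholded iteration in which noise and bias can be tracked separately. We call the resulting procedure BlockEvolve, and we then construct networks on which no procedure can do better.

## 2 BlockEvolve

### 2.1 Overview

At times $t_i=i/n$, $1\le i\le n$, we observe independent vectors

$$
Y^{(i)}_j=F_{j,t_i}^{-1}\big(\Phi(Z^{(i)}_j)\big),\qquad Z^{(i)}\sim\mathcal N(0,\Sigma(t_i)).
$$

Here $\Sigma(t)$ is an $m\times m$ correlation matrix and $F_{j,t}^{-1}$ is an unknown quantile function. Fix $t_*\in[0,1]$ and write $\Sigma=\Sigma(t_*)$, $\Theta=\Sigma^{-1}$ and $\theta_j=\Theta e_j$. The target is the link set $\mathcal E=\{\{j,k\}:j\ne k,\ \Theta_{jk}\neq0\}$.

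For fixed continuous margins this is the model of [19]. No function of a discrete variable is Gaussian, so for counts the model must be read in this latent form, as in [2]. Links then describe conditional dependence in $Z$.

Fix $\alpha\in(0,1]$, $\beta>0$, $L>0$, $M>1$ and $p_0\in(0,1/2)$. We assume:

- **(A1)** $M^{-1}I\preceq\Sigma(t)\preceq MI$ for all $t$.
- **(A2)** With $\bar\beta=\lceil\beta\rceil-1$, each entry of $\Sigma(\cdot)$ has derivatives of orders $1,\dots,\bar\beta$ bounded by $L$. Its derivative of order $\bar\beta$ is $(\beta-\bar\beta)$-Hölder with constant $L$.
- **(A3)** $\sup_y|F_{j,t}(y)-F_{j,t'}(y)|\le L|t-t'|^\alpha$, and no $F_{j,t}$ has an atom of mass above $1-p_0$.
- **(A4)** The graph $\mathcal E$ has degree at most $d$, $\max_j\|\theta_j\|_1\le R$, and $|\Theta_{jk}|\ge\kappa$ on $\mathcal E$.

We allow $1\le d<m$, $1\le R\le\infty$ and $0<\kappa\le1$. Constants $C,c$ depend only on $\alpha,\beta,L,M,p_0$. Put

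$$
D=\min\{d,R^2,\kappa^{-2}\},\qquad r=2M^2\sqrt D,\qquad s=\lfloor\min\{m,\ r/\kappa,\ M^2/\kappa^2\}\rfloor .
$$

We have $\|\theta_j\|_2\le M$. Since $\Theta_{jj}\ge1$, every nonzero entry of $\theta_j$ has magnitude at least $\kappa$. Hence $\|\theta_j\|_1\le\min\{M\sqrt{d+1},R,M^2/\kappa\}\le r$, and $\theta_j$ has at most $s$ nonzero entries.

For a failure probability $\delta\le1/4$ and a small constant $\lambda$, set

$$
\ell=\log(m/\delta),\quad \epsilon=\lambda\kappa,\quad h=(\epsilon/r^2)^{1/\beta},\quad \gamma=M^{-2},
$$

$$
K=\lceil\gamma^{-2}\log(2s)\rceil,\qquad \bar s=s+\lceil16s/\gamma^2\rceil .
$$

Let $N$ and $N_1$ be the least powers of two with $N\ge\ell/\epsilon^2$ and $N_1\ge N/K$. Note that $K\le C\min\{s,\ell,1/\kappa\}$, so $N_1\ge c\epsilon^{-2}$. A vector is called *sparse* if it has at most $2\bar s$ nonzero entries.

The constants $C,c$ never depend on $\lambda$, which we take sufficiently small. Throughout Section 2 we assume

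$$
nh\ge20\lceil\beta\rceil N,\qquad n^{-2\alpha}\le\epsilon/r^2. \tag{1}
$$

Choose a window of length $h$ in $[0,1]$ that contains $t_*$, and divide it into $2\lceil\beta\rceil$ equal segments. Each segment holds at least $9N$ documents.

### 2.2 Latent Correlation Estimation

**Binarization.** Let $\hat F_j$ be the empirical distribution function of coordinate $j$ over $N$ documents of the second segment. Let $\hat y_j$ be its $3p_0/8$ quantile. For the other documents put $X_j^{(i)}=\mathbb 1\{Y_j^{(i)}\le\hat y_j\}$. With probability at least $1-\delta/4$,

$$
p_j(t):=F_{j,t}(\hat y_j)\in[p_0/4,\,1-p_0/4]\quad\text{for all }j\text{ and all }t\text{ in the window.} \tag{2}
$$

To see this, apply Hoeffding's inequality at $O(1/p_0)$ quantiles of $\mathbb E\hat F_j$ and at their left limits. Since $Lh^\alpha\le p_0/16$, we get $\|\hat F_j-F_{j,t}\|_\infty\le p_0/8$ for all such $j,t$, except with probability $Cme^{-cN}\le\delta/4$. This gives the lower bound in (2). By the bound on atoms, some $y$ has $F_{j,t_*}(y)\in[p_0/2,1-p_0/2]$. Then $\hat y_j\le y$, which gives the upper bound.

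From now on we condition on cuts that satisfy (2). Thus $X_j^{(i)}=\mathbb 1\{Z_j^{(i)}\le\Phi^{-1}(p_j(t_i))\}$.

**From bits to correlations.** Let $\phi_\rho$ be the standard bivariate normal density with correlation $\rho$. Let $\Psi(p,p',\rho)$ be its distribution function at $(\Phi^{-1}p,\Phi^{-1}p')$. The classical identity $\partial_\rho\Psi=\phi_\rho>0$ gives

$$
\Psi-pp'=\rho\int_0^1\phi_{z\rho}(\Phi^{-1}p,\Phi^{-1}p')\,dz .
$$

It also shows that $(p,p',\rho)\mapsto(p,p',\Psi)$ is a diffeomorphism from $(0,1)^2\times(-1,1)$ onto an open subset of $[0,1]^3$. Write the reciprocal of the integral as a function of $(p,p',\Psi)$. Multiply it by a smooth compactly supported cutoff that equals one on the image of the box

$$
p,p'\in[p_0/4,1-p_0/4],\qquad|\rho|\le1-1/M.
$$

This defines a fixed function $Q\in C^\infty([0,1]^3)$. For $j\ne k$, let $p_{jk}(t)=\mathbb EX_jX_k$ and $c_{jk}(t)=\operatorname{Cov}(X_j,X_k)$ at time $t$. By (A1) and (2),

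$$
\Sigma_{jk}(t)=c_{jk}(t)\,Q\big(p_j(t),p_k(t),p_{jk}(t)\big),\qquad |c_{jk}(t)|\le C|\Sigma_{jk}(t)|. \tag{3}
$$

We expand $Q$ into polynomials that short blocks can estimate. This combines iterated bootstrap bias correction [6] with multilevel telescoping [14]. Let $\mathcal B_bf(x)=\mathbb Ef(\xi/b)$, where $\xi$ has independent coordinates $\xi_i\sim\mathrm{Bin}(b,x_i)$. For $b=2,4,8,\dots$ define

$$
Q_2=Q,\qquad Q_{2b}=Q_b-\mathcal B_bQ_b .
$$

**Lemma 1.** $\|Q_b\|_\infty\le Cb^{-5}$.

*Proof.* Let $\|f\|_{(k)}$ be the largest supremum norm of a partial derivative of order at most $k$ in each variable. In one variable, for $k\le b$,

$$
(\mathcal B_bf)^{(k)}(x)=\frac{b(b-1)\cdots(b-k+1)}{b^k}\;\mathbb Ef^{(k)}\Big(\frac{\mathrm{Bin}(b-k,x)+U_1+\dots+U_k}{b}\Big),
$$

with independent uniform $U_i\in[0,1]$. For $k>b$ the derivative vanishes. The prefactor lies in $[0,1]$ and is at least $1-k^2/b$. The random argument has mean distance at most $C_kb^{-1/2}$ from $x$. Applying the formula in each variable gives

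$$
\|\mathcal B_bf\|_{(k)}\le\|f\|_{(k)},\qquad\|f-\mathcal B_bf\|_{(k)}\le C_kb^{-1/2}\|f\|_{(k+1)} .
$$

The first bound yields $\|Q_b\|_{(12)}\le Cb$, which settles $b<2^{13}$. For larger $b$, use the second bound in the last twelve steps of the recursion. This gives $\|Q_b\|_\infty\le Cb^{-6}\|Q_{b/2^{12}}\|_{(12)}\le Cb^{-5}$. ∎

**The estimate.** For a block of $4b$ binary vectors $X^1,\dots,X^{4b}$, put $W_{jj}=0$ and, for $j\neq k$,

$$
W_{jk}=\tfrac12(X^1_j-X^2_j)(X^1_k-X^2_k)\;Q_b\Big(\frac1b\sum_{i=b+1}^{2b}X^i_j,\ \frac1b\sum_{i=2b+1}^{3b}X^i_k,\ \frac1b\sum_{i=3b+1}^{4b}X^i_jX^i_k\Big). \tag{4}
$$

A *stretch* is a run of $N'\in\{N,N_1\}$ consecutive documents. For each $b=2,4,\dots,N'/4$, cut the stretch into consecutive blocks of length $4b$. Average $W$ over these blocks and over the $4b$ cyclic shifts of each block. The estimate of the stretch is the sum of these averages over $b$, plus $I$.

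A *batch* of size $N'$ consists of one stretch from each odd segment. Its estimate $S$ is a weighted sum of the stretch estimates. The weights $w_a$ are defined by

$$
\sum_aw_a\operatorname{avg}_af=f(t_*)\quad\text{for all polynomials $f$ of degree at most }\bar\beta,
$$

where $\operatorname{avg}_a$ averages over the times of stretch $a$.

These weights exist and satisfy $\sum_a|w_a|\le C$. Indeed, $\operatorname{avg}_af$ is a value of $f$ in the corresponding segment, and the $\bar\beta+1$ odd segments are $ch$ apart. Lagrange interpolation therefore bounds $|f|$ on the window by $C\max_a|\operatorname{avg}_af|$.

To analyze $S$ we need concentration for dependent bits. The noise splitting in the next proof is due to Barber and Kolar [1]. We use the standard McDiarmid, Hanson–Wright and Bernstein inequalities [16]. We also use the Gaussian moment inequality [12]: for standard normal $g$, smooth $f$ and $p\ge2$,

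$$
\|f(g)-\mathbb Ef(g)\|_{L^p}\le C\sqrt p\,\big\|\|\nabla f(g)\|_2\big\|_{L^p}. \tag{5}
$$

**Lemma 2.** Let $Z$ be a centered Gaussian vector whose covariance has spectrum in $[1/M,M]$. Let $X_j=\mathbb 1\{Z_j\le a_j\}$, $\tilde X=X-\mathbb EX$ and $p\ge2$.

1. If flipping bit $j$ changes $f$ by at most $v_j$, then $\|f(X)-\mathbb Ef(X)\|_{L^p}\le C\sqrt p\,\|v\|_2$.
2. If $A$ has zero diagonal, then $\|\tilde X^\top A\tilde X-\mathbb E\tilde X^\top A\tilde X\|_{L^p}\le Cp\|A\|_F$.

*Proof.* Write $Z=(\operatorname{Cov}Z-I/M)^{1/2}g+M^{-1/2}g'$ with independent standard normal $g,g'$. Given $g$, the bits are independent. Their conditional mean vector $\chi(g)$ is a smooth $M$-Lipschitz map.

For part 1, McDiarmid's inequality bounds $f(X)-\mathbb E[f(X)\mid g]$. The conditional mean is the multilinear extension of $f$ evaluated at $\chi(g)$. Its gradient has norm at most $M\|v\|_2$, so (5) bounds the rest.

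For part 2, put $U=X-\chi(g)$, $V=\chi(g)-\mathbb EX$ and $A'=A+A^\top$. Then

$$
\tilde X^\top A\tilde X=U^\top AU+U^\top A'V+V^\top AV .
$$

Applying (5) to each coordinate of $A'V$, and then Minkowski's inequality in $L^{p/2}$, gives $\|\|A'V\|_2\|_{L^p}\le C\sqrt p\|A\|_F$. Given $g$, the first two terms are centered. Their $L^p$ norms are at most $Cp\|A\|_F$, by the Hanson–Wright and Hoeffding inequalities respectively. The third term has gradient norm at most $M\|A'V\|_2$, so (5) finishes the proof. ∎

**Proposition 1.** The estimate of a batch of size $N'$ can be written $S=\Sigma+B+E$, where $B$ is deterministic and $\|B\|_{\max}\le C\epsilon/r^2$. For all fixed sparse $u,v$ and all $x\ge2$,

$$
\Pr\Big(|u^\top Ev|>C\|u\|_2\|v\|_2\big(\sqrt{x/N'}+x/N'\big)\Big)\le e^{-x}. \tag{6}
$$

*Proof.* Take $B=\mathbb ES-\Sigma$ and $E=S-\mathbb ES$. Both have zero diagonal.

*Bias.* Fix $j\ne k$, and let $\pi_t$ be the law of $(X_j,X_k)$ at time $t$. The function $\Psi$ is Lipschitz on the box above. Hence the laws within one block are at $\ell_1$ distance at most $\omega=C(b/n)^{\min(\alpha,\beta)}$ from one another.

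The expectation of (4) is a multilinear function $\Lambda$ of the $4b$ laws, bounded by $\|Q_b\|_\infty$ times the product of their $\ell_1$ norms. Fix one law $\pi$ of the block. For any tuple of laws from the block, Taylor's formula along the segment from $(\pi,\dots,\pi)$ gives

$$
\Lambda(\pi^1,\dots,\pi^{4b})=\Lambda(\pi,\dots,\pi)+\sum_{i=1}^{4b}\Lambda_i(\pi^i-\pi)+O(b^2\omega^2\|Q_b\|_\infty),
$$

where each $\Lambda_i$ is linear.

Average this formula once over the cyclic shifts and once over the constant tuples $(\pi_t,\dots,\pi_t)$, with $t$ in the block. In both averages every position sees every law exactly once, so the linear terms agree. By Lemma 1, the two averages differ by at most $Cb^{-1}n^{-2\min(\alpha,\beta)}$, which is summable over dyadic $b$. Moreover,

$$
\Lambda(\pi_t,\dots,\pi_t)=c_{jk}(t)\,(\mathcal B_bQ_b)\big(p_j(t),p_k(t),p_{jk}(t)\big),\qquad\sum_b\mathcal B_bQ_b=Q-Q_{N'/2}.
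$$

By (3), the estimate of stretch $a$ has mean $\operatorname{avg}_a\Sigma_{jk}+O(n^{-2\min(\alpha,\beta)}+N'^{-5})$. The weights and (A2) then give

$$
\|B\|_{\max}\le C\big(h^\beta+n^{-2\alpha}+n^{-2\beta}+N'^{-5}\big)\le C\epsilon/r^2 .
$$

The last step uses (1), $h\ge1/n$, $N'\ge c\epsilon^{-2}$ and $r\le C/\epsilon$.

*Fluctuation.* Let $u,v$ be sparse unit vectors, and fix one shift of one block. Put $\Delta=X^1-X^2$ and $\mu=\mathbb E\Delta$. We have $\|\mu\|_\infty\le Cbn^{-\alpha}$ and $sn^{-2\alpha}\le(r/\kappa)(\epsilon/r^2)\le1$. Therefore

$$
\sum_k(|u_k|+|v_k|)|\mu_k|\le Cb. \tag{7}
$$

Write $u^\top Wv=\Delta^\top A\Delta$. The matrix $A$ has zero diagonal, depends only on the last $3b$ documents, and satisfies $|A_{jk}|\le Cb^{-5}|u_jv_k|$. Thus $\|A\|_F\le Cb^{-5}$, and $\|(A+A^\top)\mu\|_2\le Cb^{-4}$ by (7). Condition on $A$, expand around $\mu$, and apply both parts of Lemma 2 to $(X^1,X^2)$. This gives

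$$
\big\|\Delta^\top A\Delta-\langle A,\Gamma\rangle\big\|_{L^p}\le Cpb^{-4},\qquad\Gamma=\operatorname{Cov}X^1+\operatorname{Cov}X^2+\mu\mu^\top .
$$

By (3) and (A1), the rows of the two covariance matrices have bounded $\ell_2$ norm. With (7), this gives $\sum_k(|u_k|+|v_k|)|\Gamma_{jk}|\le Cb$ for each $j$.

Flipping a bit $X^i_j$ with $i>b$ affects only row and column $j$ of $A$. It therefore changes $\langle A,\Gamma\rangle$ by at most $Cb^{-4}(|u_j|+|v_j|)$. Part 1 of Lemma 2, applied to these $3bm$ bits, now yields

$$
\|u^\top(W-\mathbb EW)v\|_{L^p}\le Cpb^{-7/2}\qquad(p\ge2).
$$

Averaging over shifts preserves this bound. By Bernstein's inequality, the average over the $N'/(4b)$ independent blocks has centered $L^p$ norm at most $Cb^{-7/2}(\sqrt{pb/N'}+pb/N')$. Sum over $b$ and over stretches, and apply Markov's inequality with $p=x$. ∎

### 2.3 Evolutionary Network Construction

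We solve $\Sigma\theta_j=e_j$ by thresholded gradient steps. The ingredients are firm thresholding [3], hard thresholding with an enlarged support [15], and variance reduction around an anchor [7].

Let $\tau=\gamma\kappa/10$ and

$$
\psi(z)=\operatorname{sign}(z)\min\{|z|,\ (1+\gamma/4)(|z|-\tau)_+\}.
$$

The map $T$ applies $\psi$ to each coordinate, keeps the $\bar s$ largest entries in magnitude, and takes the Euclidean projection onto $\{\|x\|_1\le2r\}$. The projection creates no new nonzero entries.

One *pass* uses estimates $S_{\rm w},S_0$ from batches of size $N$, and $S_1,\dots,S_K$ from batches of size $N_1$. For each $j$ it has two steps.

1. **Warm start.** From $x=0$, repeat $x\leftarrow T\big(x-(S_{\rm w}x-e_j)/M\big)$ a total of $N$ times. Call the result $x_0$.
2. **Refinement.** For $l=1,\dots,K$ set
$$
x_l=T\Big(x_{l-1}-\big(S_0x_0+S_l(x_{l-1}-x_0)-e_j\big)/M\Big),
$$
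and output $\hat\theta_j=x_K$.

We run two passes, with outputs $\hat\theta_j$ and $\hat\theta_j'$, and compute one more estimate $S_{\rm f}$ from a batch of size $N$. All batches are disjoint. Together they use at most $9N$ documents from each odd segment. Finally, set

$$
\hat\Theta_{jk}=e_k^\top\hat\theta_j+e_j^\top\hat\theta_k'-\hat\theta_j^\top S_{\rm f}\hat\theta_k',\qquad\hat{\mathcal E}=\big\{\{j,k\}:j<k,\ |\hat\Theta_{jk}|>\kappa/2\big\}.
$$

This is the debiasing formula of [5], with two independent pilot estimates as in [11].

### 2.4 Theoretical Analysis

Our main theorem bounds the number of documents that BlockEvolve needs.

**Theorem 1.** There are constants $\lambda$ and $C_1$, depending only on $\alpha,\beta,L,M,p_0$, with the following property. If (A1)–(A4) hold and

$$
n\ge C_1\Big[\kappa^{-2}(D/\kappa)^{1/\beta}\log(m/\delta)+(D/\kappa)^{1/(2\alpha)}\Big],
$$

then $\|\hat\Theta-\Theta\|_{\max}<\kappa/2$ with probability at least $1-\delta$. On this event $\hat{\mathcal E}=\mathcal E$, and every link has the correct sign.

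Once $\lambda$ is fixed, a large enough $C_1$ ensures (1). The proof uses two lemmas about a single column $\theta=\theta_j$. Let $J$ be its support, and let $P$ be the coordinate projection onto $J$.

**Lemma 3.** Let $y$ be supported on $J$ with $\|y\|_\infty\le\kappa/2$. Let $w$ be supported off $J$ with $\|w\|_\infty\le\tau$. For every $z$ there is a set $A$ with $|A|\le2\bar s$ such that

$$
\|T(\theta+y+w+z)-\theta-y\|_2\le(1+\gamma)\|z_A\|_2 .
$$

*Proof.* Put $o=\theta+y$. The function $\psi$ vanishes on $[-\tau,\tau]$ and is the identity outside $(-\kappa/2,\kappa/2)$, so $\psi(o+w)=o$. It is $(1+\gamma/4)$-Lipschitz, so $x=\psi(o+w+z)$ satisfies $|x_i-o_i|\le(1+\gamma/4)|z_i|$.

Let $A_0$ be the set of retained coordinates and $A=A_0\cup J$. Then $x_{A_0}-o=(x-o)_A-x_{J\setminus A_0}$. If any coordinate is dropped, $A_0\setminus J$ has at least $16s/\gamma^2$ coordinates, each at least as large as every dropped one. Hence

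$$
\|x_{J\setminus A_0}\|_2\le(\gamma/4)\|x_{A_0\setminus J}\|_2\le(\gamma/4)\|(x-o)_A\|_2.
$$

The projection is nonexpansive. It fixes $o$, because $\|o\|_1\le r+s\kappa/2\le2r$. Finally, $(1+\gamma/4)^2\le1+\gamma$. ∎

The next lemma splits the error into a part that is small in every fixed direction and a part whose squared norm is small.

**Lemma 4.** The output of a pass can be written $\hat\theta=\theta+y+z$, where $y$ and $z$ depend only on the model and the data of that pass. For every fixed set $\mathcal V$ of at most $m$ vectors, with probability at least $1-\delta/(8m)$,

$$
\|y\|_2\le1,\qquad\|z\|_2^2\le C\epsilon,\qquad|v^\top y|\le C\epsilon\|v\|_2\quad(v\in\mathcal V).
$$

*Proof.* Let $G=I-\Sigma/M$, so $\|G\|\le1-\gamma$. Put $\nu=\sqrt{(s+\ell)/N}$ and $\eta=\sqrt s\,\epsilon/r$. The definition of $s$ and the bound $K\le C\min\{s,\ell,1/\kappa\}$ give

$$
\nu^2\le2s\epsilon^2\le C\lambda^2,\qquad\eta^2\le\lambda\epsilon,\qquad K(\nu^2+\eta^2)\le C\lambda^2. \tag{8}
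$$

*Warm start.* Write $S_{\rm w}=\Sigma+B+E$. With probability at least $1-\delta/(16m)$,

$$
\|E\theta\|_\infty\le C\epsilon,\qquad\|PE\theta\|_2\le C\nu,\qquad|u^\top Ev|\le\tfrac{\gamma^2}{4}\|u\|_2\|v\|_2\ \text{ for all sparse }u,v .
$$

Each bound follows from (6) and a union bound. The first uses the $m$ coordinate vectors and $x=C\ell$. The second uses a $1/2$-net of size at most $5^s$ and $x=C(s+\ell)$. The third uses at most $(9m)^{4\bar s}$ pairs from $1/4$-nets, $x=Cs\ell$, and $s\ell/N\le C\lambda^2$.

At an iterate $x$, the argument of $T$ is

$$
\theta+(G-E/M)(x-\theta)-(E\theta+Bx)/M .
$$

Here $\|Bx\|_\infty\le C\epsilon/r$, because $\|x\|_1\le2r$. Apply Lemma 3 with $y=0$ and $w=-(I-P)(E\theta+Bx)/M$, noting that $\|w\|_\infty\le C\epsilon\le\tau$. The next iterate $x^+$ satisfies

$$
\|x^+-\theta\|_2\le(1+\gamma)(1-\gamma+\gamma^2/4)\|x-\theta\|_2+C(\nu+\eta).
$$

The contraction factor is at most $1-\gamma^2/2$, and $M(1-\gamma^2/2)^N\le C\nu$. Thus

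$$
\|x_0-\theta\|_2\le C(\nu+\eta)\le1. \tag{9}
$$

*Refinement.* Write $S_l=\Sigma+B_l+E_l$ and define

$$
\xi_l=E_0x_0+E_l(x_{l-1}-x_0),\qquad g_l=B_0x_0+B_l(x_{l-1}-x_0),
$$

$$
\varrho_l=\|x_0\|_2+\sqrt K\|x_{l-1}-x_0\|_2 .
$$

We always have $\|g_l\|_\infty\le C\epsilon/r$. The matrix $E_0$ is independent of $x_0$, and $E_l$ is independent of $(x_0,x_{l-1})$. Also $(s+\ell)/N_1\le K\nu^2\le1$. So (6), applied conditionally with the first two union bounds above, gives with probability at least $1-\delta/(16m)$

$$
|u^\top\xi_l|\le C\epsilon\varrho_l\|u\|_2,\qquad\|P\xi_l\|_2\le C\nu\varrho_l . \tag{10}
$$

This holds for all $l\le K$ and all $u=(PG)^kv$ with $0\le k<K$ and $v\in\{e_1,\dots,e_m\}\cup P\mathcal V$. These vectors are fixed and sparse, and there are at most $Cm^3$ pairs $(l,u)$.

Define

$$
y_0=0,\qquad\tilde y_l=Gy_{l-1}-\xi_l/M,\qquad y_l=P\tilde y_l,\qquad z_l=x_l-\theta-y_l .
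$$

We show by induction that $\varrho_l\le M+2$. For $l=1$ this follows from (9). Suppose it holds up to $l$. Unrolling the recursion gives

$$
v^\top\tilde y_l=-\frac1M\sum_{i\le l}\big((PG)^{l-i}v\big)^\top\xi_i .
$$

By (10) and a geometric sum,

$$
\|\tilde y_l\|_\infty\le C\epsilon,\qquad|v^\top y_l|\le C\epsilon\|v\|_2\ \ (v\in\mathcal V),\qquad\|y_l\|_2\le C\nu. \tag{11}
$$

The argument of $T$ at step $l$ equals

$$
\theta+y_l+(I-P)(\tilde y_l-g_l/M)+(Gz_{l-1}-Pg_l/M).
$$

Lemma 3 gives $\|z_l\|_2\le(1-\gamma^2)\|z_{l-1}\|_2+C\eta$. The same holds at all earlier steps, so

$$
\|z_l\|_2\le(1-\gamma^2)^l\|x_0-\theta\|_2+C\eta. \tag{12}
$$

The constants in (11) and (12) do not depend on $l$. By (8) and (9), $\|x_l-x_0\|_2\le C(\nu+\eta)\le K^{-1/2}$ for small $\lambda$. Hence $\varrho_{l+1}\le M+2$, which closes the induction.

Take $y=y_K$ and $z=z_K$. Since $(1-\gamma^2)^K\le1/(2s)$, (12) and (8) give $\|z\|_2\le C(\nu/s+\eta)\le C\sqrt\epsilon$. The other two claims follow from (11). ∎

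*Proof of Theorem 1.* Apply Lemma 4 to write $\hat\theta_j=\theta_j+y_j+z_j$ and $\hat\theta_k'=\theta_k+y_k'+z_k'$, where subscripts now index columns. Since $\Sigma\theta_j=e_j$,

$$
\Theta_{jk}-\hat\Theta_{jk}=y_j^\top\Sigma(y_k'+z_k')+z_j^\top\Sigma y_k'+z_j^\top\Sigma z_k'+\hat\theta_j^\top B_{\rm f}\hat\theta_k'+\hat\theta_j^\top E_{\rm f}\hat\theta_k' .
$$

The two passes are independent. Given the second, use Lemma 4 for the first with $\mathcal V=\{\Sigma(y_k'+z_k')\}_k$. Given the first, use it for the second with $\mathcal V=\{\Sigma z_j\}_j$. Outside an event of probability $\delta/4$, the first three terms are at most $C\epsilon$ in magnitude for all $j,k$, and all outputs have bounded $\ell_2$ norm.

The fourth term is at most $4r^2\|B_{\rm f}\|_{\max}\le C\epsilon$. By (6), applied conditionally on both passes, the fifth is at most $C\epsilon$ for all $j,k$ outside a further event of probability $\delta/4$.

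Adding the failure probability of (2), we get $\|\hat\Theta-\Theta\|_{\max}\le C\lambda\kappa<\kappa/2$ with probability at least $1-\delta$. ∎

As for computation, $Q_b=Q-\sum_{b'<b}\mathcal B_{b'}Q_{b'}$ is needed only on a grid of $(b+1)^3$ points, where it can be tabulated recursively. The whole procedure takes $\mathrm{poly}(n,m)$ arithmetic operations and evaluations of the fixed function $Q$.

## 3 Synthetic Hard Instances

We now show that both terms in Theorem 1 are necessary. The idea is to create a link of strength $\kappa$ while changing every correlation by only $O(\kappa/D)$.

**Theorem 2.** There are $c_2,\kappa_0>0$, depending only on $\alpha,\beta,L,M,p_0$, with the following property. Let $m\ge128$, $3\le d<m$, $R\ge2$ and $\kappa\le\kappa_0$. If

$$
n\le c_2\Big[\kappa^{-2}(D/\kappa)^{1/\beta}\log m+(D/\kappa)^{1/(2\alpha)}\Big],
$$

then every estimator of $\mathcal E$ errs with probability at least $1/3$ on some model satisfying (A1)–(A4). This remains true if the observations are restricted to be Gaussian, or restricted to be binary.

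*Proof.* It suffices to treat the two terms separately.

**Network generation.** Fix $a\in(0,1/100)$ with $(1+3a)/(1-3a)\le M$, and put $\sigma=4\kappa/a^2$. Let $q$ be the largest power of two not exceeding $\max\{2,c_1D\}$. Since $D\le\kappa^{-2}$, we can choose $c_1\le1/2$ and $\kappa_0$ so that $\sigma\sqrt q\le a/100$. Then $q\asymp D$, $2q-1\le d$ and $\sqrt q\le R$.

Let $O$ be the normalized Sylvester–Hadamard matrix of order $q$. It is symmetric and orthogonal, with entries $\pm q^{-1/2}$. Let $\Omega$ be block diagonal, with $\lfloor m/(2q)\rfloor$ blocks

$$
I_{2q}+a\begin{pmatrix}0&O\\O&O\end{pmatrix}
$$

and an identity block for the remaining nodes. In each block, split the first $q$ nodes into pairs. This gives at least $m/8$ pairs in total.

For a pair $\{j,k\}$, let $u=(0,O(e_j+e_k))$ on its block and $u=0$ elsewhere. Then $\|u\|_2=\sqrt2$ and $\|u\|_\infty\le2/\sqrt q$. The vector $v=\Omega u$ is supported on the same block and has norm at most $2$. On the first half of the block it equals $a(e_j+e_k)$.

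For $0\le z\le\sigma$, put $V[z]=\Omega^{-1}+zuu^\top$, and let $\Sigma[z]$ be its correlation matrix. By the Sherman–Morrison formula,

$$
V[\sigma]^{-1}=\Omega-\sigma'vv^\top,\qquad\sigma'\in[\sigma/2,\sigma].
$$

This perturbation creates exactly one link, namely $\{j,k\}$, with magnitude at least $\sigma a^2/2=2\kappa$. Every old link keeps magnitude at least $a/\sqrt q-4\sigma\ge2\kappa$. Both precision matrices have degree at most $2q-1$ and column $\ell_1$ norms at most $1+3a\sqrt q\le(1/2+3a)R$.

The spectrum of $V[z]$ lies in $[1-3a,1+3a]$. Passing to correlations therefore multiplies each precision entry by a factor in this interval. Hence every $\Sigma[z]$ satisfies (A1), and $\Sigma[0]$ and $\Sigma[\sigma]$ satisfy (A4).

We need two further properties. First, normalization is Lipschitz in Frobenius norm on matrices with this spectrum, so $\|\Sigma[z]-\Sigma[0]\|_F\le C\kappa$. Second, with $w=\sqrt q\,u$, $x=z/q$ and $V=V[0]$,

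$$
\Sigma[z]_{ii'}=\frac{V_{ii'}+xw_iw_{i'}}{\sqrt{(V_{ii}+xw_i^2)(V_{i'i'}+xw_{i'}^2)}} .
$$

Since $\|w\|_\infty\le2$, the derivatives in $x$ of any fixed order are uniformly bounded.

**A short-lived link.** Let $\varphi:\mathbb R\to[0,1]$ be smooth and supported on $[-1,1]$, with $\varphi(0)=1$. For each pair, take standard normal margins and

$$
\Sigma(t)=\Sigma\big[\sigma\varphi((t-t_*)/h_0)\big],\qquad h_0=(C_2\sigma/q)^{1/\beta}.
$$

Each entry has oscillation at most $C\sigma/q$. For $1\le i\le\lceil\beta\rceil$, its $i$th derivative is at most $C(\sigma/q)h_0^{-i}$. Its derivative of order $\bar\beta$ therefore has Hölder constant at most $C/C_2$. So (A2) holds if $C_2$ is large and $\kappa_0$ is small enough that $h_0\le1$.

Different pairs give different graphs at $t_*$. Each model differs from the constant model $\Sigma[0]$ in at most $2nh_0+1$ documents. By the Frobenius bound and (A1), each such document contributes Kullback–Leibler divergence at most $C\kappa^2$. Fano's inequality bounds the worst error probability from below by

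$$
1-\frac{C\kappa^2(2nh_0+1)+\log2}{\log(m/8)} .
$$

This is at least $1/2$ when $\kappa_0$ is small and $n\le c\kappa^{-2}(D/\kappa)^{1/\beta}\log m$.

**A link imitated by drift.** Here we adapt the moment matching of [17]. Fix one pair and put $k_0=\lceil3/\alpha\rceil$. Let $\zeta_1,\dots,\zeta_n$ be independent draws from a finitely supported law that shares its first $k_0$ moments with $\mathcal N(0,1)$. Gauss–Hermite quadrature provides such a law. Compare

$$
H_0:\ Y^{(i)}\mid\zeta\sim\mathcal N(\sqrt\sigma\,\zeta_iu,\ V[0]),\qquad H_1:\ Y^{(i)}\sim\mathcal N(0,V[\sigma]).
$$

Given $\zeta$, extend the means under $H_0$ by linear interpolation, keeping them constant on $[0,t_1]$. The margins at times $t,t'$ are then within $C\sqrt{\sigma/q}\,(n|t-t'|)^\alpha$ of each other in supremum norm. So for $n\le c(D/\kappa)^{1/(2\alpha)}$, $H_0$ is a mixture of admissible models. None of them has the link $\{j,k\}$, while $H_1$ has it.

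After multiplication by $\Omega^{1/2}$, the two laws of one document differ along a single direction. In that direction they are the laws of $g+\vartheta\zeta_1$ and $g+\vartheta g'$. Here $g,g'$ are independent standard normals and $\vartheta^2=\sigma u^\top\Omega u\le C\kappa$. For the standard normal density $\phi$, Taylor's formula gives

$$
\Big\|\phi(\cdot-x)-\sum_{i=0}^{k_0}\frac{(-x)^i}{i!}\phi^{(i)}\Big\|_{L^1}\le C|x|^{k_0+1}.
$$

The polynomial terms have the same expectation under both mixing laws. The two laws are thus within $C\kappa^{(k_0+1)/2}$ in total variation.

Documents are independent under both hypotheses, and $n\le c\kappa^{-3/(2\alpha)}$ because $D\le\kappa^{-2}$. For small $c$, the total variation distance between $H_0$ and $H_1$ is at most $1/3$. Every test therefore errs with probability at least $1/3$ under one of them.

**Binary observations.** Replace each $Y_j$ by $\mathbb 1\{Y_j>0\}$. The latent correlations are unchanged, the Hölder bound is inherited, and the atoms have mass $1/2+O(\sqrt\kappa)\le1-p_0$. The new data are a function of the old, so both lower bounds persist. ∎

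## 4 Case Studies

**Twice differentiable correlations.** Take $\beta=2$ and fixed margins, so that we may set $\alpha=1$. Table 1 compares the sufficient sample sizes, omitting logarithms of $n$ from the earlier bounds.

| Method | Documents for exact recovery | When $R^2\asymp d\asymp\kappa^{-2}$ |
|---|---|---|
| SetEvolve [19], under the assumptions of [8] | $(d^6+\kappa^{-6})\log^3m$ | $d^6\log^3m$ |
| Thresholded kernel CLIME [10] | $R^5\kappa^{-5/2}\log m$ | $d^{15/4}\log m$ |
| BlockEvolve, and the lower bound | $\sqrt D\,\kappa^{-5/2}\log m$ | $d^{7/4}\log m$ |

*Table 1: Sample sizes for link detection.*

Since $D\le\kappa^{-2}$, the graph is recovered whenever all links have strength at least $C(\log m/n)^{2/7}$. No separate condition on the degree is needed.

**Smoothness of the precision matrix.** The text of [19] describes smoothness through two bounded derivatives of the entries of $\Theta(t)=\Sigma(t)^{-1}$. Suppose this replaces (A2), the margins are fixed, and the degree is at most $d$ at all times.

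The rows of $\Theta'$ and $\Theta''$ are limits of finite differences, so they have $O(d)$ nonzero entries. Differentiating $\Sigma=\Theta^{-1}$ gives $\|\Sigma'\|\le Cd$ and $\|\Sigma''\|\le Cd^2$. Keep $\lfloor n/d\rfloor$ consecutive documents around $t_*$ and rescale time, which restores (A2) with $\beta=2$. By Theorem 1, order $d^{3/2}\kappa^{-5/2}\log m$ documents suffice. This is at most $(d^4+\kappa^{-4})\log m$, so the improvement over [19] also holds under this reading.

**Random time stamps.** Suppose $2\alpha\ge\beta$. In Proposition 1 we can bound the time span of a block by $h$ instead of $4b/n$. This gives $\omega^2\le Ch^\beta$ and $s\|\mu\|_\infty^2\le C$, which is all the proof needs. Theorem 1 then holds for any time stamps that put $9N$ documents in each segment.

By conditioning and a Chernoff bound, this includes independent time stamps whose density is bounded below, with $C_1$ also depending on that bound. The upper bound in Table 1 therefore holds in the random design of [10] as well.

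**Rough entity frequencies.** Let $\beta=2$. Since $D/\kappa\le\kappa^{-3}$, the first term of $n^*$ dominates whenever $\alpha\ge3/7$. For bounded degree it dominates whenever $\alpha\ge1/5$. In these ranges, discreteness and drift together cost only a constant factor over Gaussian data with known margins.

Both thresholds are exact when $\kappa\to0$ and $m$ is polynomial in $1/\kappa$. Below them the second term dominates, for $D\asymp\kappa^{-2}$ and $D\asymp1$ respectively.

**A series of networks.** Suppose (A4) holds at $k$ target times. By a union bound, all $k$ networks are recovered once $\log(m/\delta)$ is replaced by $\log(km/\delta)$.

## 5 Conclusion

We have determined, up to constants, the number of documents needed to recover a well-conditioned evolutionary nonparanormal network. One term comes from links that exist only briefly, and the other from drifting margins that imitate links. The guarantee is for a new estimator, which is tuned with $\kappa$, $D$ and the fixed model constants. We have not optimized its constants or evaluated it on corpora, and choosing its parameters from data remains open.

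## References

[1] R. F. Barber and M. Kolar. ROCKET: Robust confidence intervals via Kendall's tau for transelliptical graphical models. *Ann. Statist.*, 2018.

[2] J. Fan, H. Liu, Y. Ning and H. Zou. High dimensional semiparametric latent graphical model for mixed data. *JRSS B*, 2017.

[3] H.-Y. Gao and A. G. Bruce. WaveShrink with firm shrinkage. *Statist. Sinica*, 1997.

[4] K. Göbler, A. Miloschewski, M. Drton and S. Mukherjee. High-dimensional undirected graphical models for arbitrary mixed data. arXiv:2211.11700.

[5] J. Janková and S. van de Geer. Confidence intervals for high-dimensional inverse covariance estimation. *Electron. J. Stat.*, 2015.

[6] J. Jiao and Y. Han. Bias correction with jackknife, bootstrap, and Taylor series. *IEEE Trans. Inf. Theory*, 2020.

[7] R. Johnson and T. Zhang. Accelerating stochastic gradient descent using predictive variance reduction. *NeurIPS*, 2013.

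[8] M. Kolar and E. P. Xing. On time varying undirected graphs. *AISTATS*, 2011.

[9] H. Liu, J. Lafferty and L. Wasserman. The nonparanormal: Semiparametric estimation of high dimensional undirected graphs. *JMLR*, 2009.

[10] J. Lu, M. Kolar and H. Liu. Post-regularization inference for time-varying nonparanormal graphical models. *JMLR* 18(203), 2018.

[11] W. K. Newey and J. M. Robins. Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.

[12] G. Pisier. Probabilistic methods in the geometry of Banach spaces. *Lecture Notes in Math.* 1206, 1986.

[13] Z. Ren, T. Sun, C.-H. Zhang and H. H. Zhou. Asymptotic normality and optimalities in estimation of large Gaussian graphical models. *Ann. Statist.*, 2015.

[14] C.-H. Rhee and P. W. Glynn. Unbiased estimation with square root convergence for SDE models. *Oper. Res.*, 2015.

[15] J. Shen and P. Li. A tight bound of hard thresholding. *JMLR*, 2018.

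[16] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[17] L. Wang, L. D. Brown, T. T. Cai and M. Levine. Effect of mean on variance function estimation in nonparametric regression. *Ann. Statist.* 36, 2008.

[18] M. Xu, X. Chen and W. B. Wu. Estimation of dynamic networks for high-dimensional nonstationary time series. arXiv:1911.06385.

[19] C. Yang, L. Gan, Z. Wang, J. Shen, J. Xiao and J. Han. Query-specific knowledge summarization with entity evolutionary networks. *CIKM*, 2019.

[20] T. Zhao. Restricted eigenvalues and max-norm bounds for normal-score correlation matrices. arXiv:2612.30003.

[21] S. Zhou, J. Lafferty and L. Wasserman. Time varying undirected graphs. *Machine Learning*, 2010.
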